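# Quantum Private Information Retrieval with Colluding Servers and Few-Party Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric $t$-private quantum private information retrieval (QPIR) lets a user obtain one file, and nothing else, from $n$ entangled servers while hiding its index from any $t$ of them. Its capacity is known to be $\min\{1,2(n-t)/n\}$. We ask how many servers must be entangled by a single source. We allow unlimited shared randomness and an unlimited source for every group of $b$ servers. For arbitrary sources and arbitrary local operations, we prove that the full capacity is attainable if and only if $b\ge 2\min\{t,n-t\}$. For stabilizer sources and arbitrary local operations, we determine the capacity for every $b$. The same formula holds for arbitrary sources if the operations are Clifford or if $b=2$. The matching converse for general $b$ combines strong subadditivity with a canonical filtration of the Weyl operators of one server.

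## I. Introduction

### A. Private information retrieval and multipartite entanglement

In private information retrieval [1], a user downloads one of $f$ files from $n$ non-communicating servers and keeps the choice secret. A protocol is *$t$-private* if the choice is hidden from every $t$ servers, and *symmetric* if the other files are hidden from the user. For classical servers with shared randomness, the symmetric $t$-private capacity is $(n-t)/n$ [2].

Song and Hayashi studied classical queries and quantum answers from entangled servers. They treated $t=1$ in [3] and $t=n-1$ in [4], using entangled pairs. In [5], they proved that the capacity for every $t$ is

$$C^*=\min\Big\{1,\frac{2(n-t)}{n}\Big\}.$$

As they point out, the protocol of [5] departs from the earlier two by using a multipartite state. Its extension to coded storage [6] also leaves the shared state unrestricted. This raises the question of whether the departure is necessary, and what rate is possible when no source reaches more than $b$ servers.

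The closest earlier work is that of Yao and Jafar [7] on summation over a quantum multiple access channel. They derived the capacity with $b$-party sources, and the expression $\Gamma_b$ below is their formula for data replicated at $n-t$ servers. Their model requires each source to be processed unitarily and separately from all others. They note that joint processing, such as fusion, might otherwise give the benefit of entanglement among more parties.

Joint processing is allowed in the theory of network entanglement [8], where it can indeed create states that are not biseparable. Known limits in that theory include fidelity bounds for GHZ and graph states [8], [9], and entropic bounds on correlations and key rates [10], [11].

### B. Contribution

Let $\tau=\min\{t,n-t\}$. Let $\xi$ be the size of the intersection of a fixed set of $b$ servers with a uniformly random set of $t$ servers, and define

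$$\Gamma_b=\frac1b\,\mathbb E\min\{b,\,2(b-\xi)\}.$$

We give a protocol of rate $\Gamma_b$ with $b$-party sources. Our main contribution is a pair of converse results, both of which allow a server to process all of its shares jointly and to discard most of them.

First, for arbitrary sources and operations, the capacity is strictly below $C^*$ whenever $b<2\tau$. Since $\Gamma_b=C^*$ for $b\ge2\tau$, this threshold is exact. In particular, pairs achieve $C^*$ only in the two cases of [3], [4]. When exactly half of the servers collude, even unlimited entanglement within every group of $n-1$ servers is insufficient.

Second, $\Gamma_b$ is optimal for every $b$ if the sources are stabilizer states, whatever the servers do with them. It is also optimal for arbitrary sources if the servers use Clifford operations. When both are unrestricted and $3\le b<2\tau$, we obtain bounds but not the exact value. Table I shows an example.

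**Table I. Symmetric 3-private QPIR capacities with six servers**

| Sources | Operations | $b=2$ | $b=3$ | $b=4,5$ | $b=6$ |
|---|---|---|---|---|---|
| Stabilizer | Arbitrary | 4/5 | 4/5 | 9/10 | 1 [5] |
| Arbitrary | Clifford | 4/5 | 4/5 | 9/10 | 1 [5] |
| Arbitrary | Arbitrary | 4/5 | in [4/5, 9/10] | in [9/10, 59/60] | 1 [5] |

### C. Outline of converse proof

The gain over the classical rate is bounded by the coherent information between the answers of the non-colluding and colluding servers. The entanglement of the sources does not bound this quantity usefully, because the sources may be far larger than the answers. We therefore study one answer at a time, and measure its entanglement with the unprocessed shares of a random set $J$ of other servers.

By monogamy, an answer cannot have positive coherent information with both $J$ and its complement. However, a small source can hardly distinguish these two sets when they have similar sizes. The difficulty is to use this fact for many overlapping sources at once.

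For the threshold, we use a chain-rule argument in the style of Shearer's lemma [12]. For the exact formula, we order the Weyl operators of the server by how well $J$ predicts them on average. This gives a Harder–Narasimhan filtration [13], similar to the critical subspaces used for Brascamp–Lieb inequalities [14], [15]. We show that the filtration splits over the sources, so that it depends only on how $J$ meets each source separately.

### D. Organization of paper

Section II recalls entropy inequalities. Section III gives the model and the main results. Section IV prepares the filtration. Section V constructs the protocol, and Section VI proves the converse bounds. Section VII concludes the paper.

*Terms and notations.* We write $[n]=\{1,\dots,n\}$ and $A_T=\bigotimes_{s\in T}A_s$. A random set of prescribed size is uniformly distributed. We set $\binom xy=0$ for $y>x$.

## II. Fundamentals of Quantum Information Theory

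All systems are finite dimensional. The symbols $H$, $I$ and $D$ denote von Neumann entropy, mutual information and relative entropy. We use strong subadditivity, data processing, the bound $|H(A|B)|\le H(A)\le\log\dim A$, and weak monotonicity

$$H(A|B)+H(A|C)\ge0. \tag{1}$$

Equality holds in (1) when the state of $ABC$ is pure. For these facts and the stabilizer formalism, see [16], [17].

## III. QPIR Model and Main Results

### A. Formal definition of a protocol with $b$-party sources

We use the one-round model of [5] and restrict its initial state. Throughout, $f\ge2$, $1\le t<n$ and $2\le b\le n$.

Each server stores independent uniform files $M=(M_1,\dots,M_f)\in[m]^f$. The user has a uniform index $K\in[f]$ and generates classical queries $Q=(Q_1,\dots,Q_n)$, with $(K,Q)$ independent of $M$.

The servers share a finite random variable $\lambda$, which is independent of $(M,K,Q)$ and hidden from the user. For each $b$-subset $e\subset[n]$, a *source* distributes a pure state $\psi_e^\lambda$ of arbitrary dimension among the servers in $e$. Given $\lambda$, the initial state is $\bigotimes_e\psi_e^\lambda$. This includes mixed sources, smaller sources, and several sources on one set.

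Server $s$ applies a channel, chosen according to $(Q_s,M,\lambda)$, to all of its shares. It sends the $d$-dimensional output $A_s$ to the user, who measures $A_{[n]}$ to estimate $M_K$. The rate is $\log m/(n\log d)$.

We consider two subclasses. In both, all shares consist of qudits of a common prime dimension $p$.

- A *stabilizer-source protocol* has stabilizer states $\psi_e^\lambda$. Its channels are arbitrary.
- A *Clifford protocol* has arbitrary states $\psi_e^\lambda$. Each channel is a Clifford unitary on all qudits of the server, followed by discarding some qudits. Ancillas count as parts of the sources.

### B. Security measures and capacity

Let $\alpha$ be the worst-case error probability. As in [5], the leakages to the user and to the servers are

$$\beta=\max_{k,q}I\big((M_i)_{i\ne k};A_{[n]}\,\big|\,Q=q,K=k\big),\qquad \gamma=\max_{|T|=t}I(K;Q_T),$$

where $(k,q)$ ranges over pairs of positive probability.

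The capacity $C_b$ is the supremum of the limiting rates of protocol sequences with $m\to\infty$ and $\alpha,\ \beta/\log m,\ \gamma\to0$. The two subclasses define $C_b^{\rm stab}$ and $C_b^{\rm Cl}$. Our protocol has $\alpha=\beta=\gamma=0$ and negligible upload, so the results also hold under these stricter requirements.

### C. Main results

Put $a=\lfloor b/2\rfloor$ and

$$\Delta_b=\max\left\{\frac{\binom{\tau}{a+1}}{\binom{n-1}{a}},\ \frac{\binom{\tau}{b}}{\binom{\lfloor n/2\rfloor}{b-1}}\right\},$$

where the second entry is omitted if $b>\tau$.

**Theorem 1.** *For arbitrary $b$-party sources and arbitrary local operations,*

$$\Gamma_b\le C_b\le C^*-\frac{\Delta_b}{n}. \tag{2}$$

*In particular, $C_b=C^*$ if and only if $b\ge2\min\{t,n-t\}$.*

**Theorem 2.** *For every $b$,*

$$C_b^{\rm stab}=C_b^{\rm Cl}=\Gamma_b.$$

*For $b=2$, neither restriction is needed, and $C_2=\Gamma_2=1-\frac{t(t-1)}{n(n-1)}$.*

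The last claim of Theorem 1 follows from (2). Indeed, $\mathbb E\xi=bt/n$ gives

$$\Gamma_b=\frac{n-t}{n}+\frac{\mathbb E\min\{\xi,b-\xi\}}{b},\qquad C^*=\frac{n-t+\tau}{n}, \tag{3}$$

and hence

$$C^*-\Gamma_b=\frac{\mathbb E|\xi-b/2|-|\mathbb E\xi-b/2|}{b}. \tag{4}$$

Suppose that $b\ge2\tau$. Then always $\xi\le b/2$ if $\tau=t$, and always $\xi\ge b/2$ if $\tau=n-t$. Thus (4) vanishes. If instead $b<2\tau$, then $a+1\le\tau$ and $\Delta_b>0$.

**Remark 1.** Since $\operatorname{Var}\xi\le b/4$, the gap (4) is at most $1/(2\sqrt b)$ for all $n$ and $t$. For fixed even $b$ and $n=2t\to\infty$, it tends to $2^{-b-1}\binom b{b/2}$, which is asymptotic to $1/\sqrt{2\pi b}$. In this limit, coming within $\varepsilon$ of $C^*$ with stabilizer sources requires exactly $b=\Theta(\varepsilon^{-2})$. With arbitrary sources it requires $b=\Omega(\varepsilon^{-1})$, because the second entry of $\Delta_b$ equals $(t-b+1)/b$.

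## IV. Preliminaries

### A. Stabilizer formalism

In this section, logarithms have base $p$. Let $B$ consist of $\nu$ qudits. Its Weyl operators $W(w)$ are labeled by the symplectic space $\mathbb V=\mathbb F_p^{2\nu}$. For a subspace $X\subset\mathbb V$ with symplectic complement $X^\perp$, define

$$\mathcal T_X(\rho)=\frac1{|X^\perp|}\sum_{w\in X^\perp}W(w)\rho W(w)^\dagger .$$

This channel keeps the Weyl components with labels in $X$ and removes the others. Thus $\mathcal T_X\mathcal T_Y=\mathcal T_{X\cap Y}$.

We call a function $g$ on the subspaces of a finite vector space *admissible* if $g(0)=0$ and

$$0\le g(Y)-g(X)\le\dim Y-\dim X\quad\text{for }X\subset Y,$$

$$g(X)+g(Y)\le g(X+Y)+g(X\cap Y)\quad\text{for all }X,Y.$$

The last property is *supermodularity*. Averages of admissible functions are admissible.

**Lemma 1.** *For any state $\rho$ of $BC$, the function*

$$g(X)=\log\dim B+H(\rho_C)-H\big((\mathcal T_X\otimes{\rm id})\rho\big) \tag{5}$$

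*is admissible.*

*Proof.* Write $\rho_X=(\mathcal T_X\otimes{\rm id})\rho$. Since $\mathcal T_0$ is completely depolarizing, $g(0)=0$.

For $X\subset Y$, the state $\rho_X$ is a uniform mixture of $p^{\dim Y-\dim X}$ unitary conjugates of $\rho_Y$, and these unitaries fix $\rho_X$. Hence

$$g(Y)-g(X)=H(\rho_X)-H(\rho_Y)=D(\rho_Y\|\rho_X)\in[0,\dim Y-\dim X].$$

For any $X,Y$, data processing under $\mathcal T_X$ gives $D(\rho_{X+Y}\|\rho_Y)\ge D(\rho_X\|\rho_{X\cap Y})$. This is supermodularity. ∎

### B. Fundamental lemma for converse bounds

**Lemma 2.** *Let $g$ be admissible on a finite vector space $\mathbb V$. For each $u\ge0$, the function $g(X)-u\dim X$ has a maximizer $U_g(u)$ that contains all other maximizers. Moreover, the following hold.*

1. *If $g(Y)-g(Y_0)\ge u(\dim Y-\dim Y_0)$ for $Y_0=Y\cap U_g(u)$, then $Y\subset U_g(u)$.*
2. *Every subspace $X$ satisfies $g(X)\le\int_0^1\dim(X\cap U_g(u))\,du$, with equality for $X=\mathbb V$.*
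3. *Suppose that $g(Y)=\mathbb E\dim(X\cap Y)$ for a random subspace $X$. Then every admissible $F$ satisfies $\mathbb E F(X)\le\int_0^1F(U_g(u))\,du$.*

Lemma 2 is a form of the Harder–Narasimhan construction. We prove it in the Appendix.

## V. Construction of QPIR Protocol with $b$-Party Sources

We follow the stabilizer protocol of [5], but choose its stabilizer inside that of a product of $b$-party states. The sources are built from dual Reed–Solomon codes, as in [7].

### A. Construction of protocol

Take a prime $p>\max\{b,\binom nt\}$ and a $[b,a]$ Reed–Solomon code $\mathcal C$ over $\mathbb F_p$. Each source is the uniform superposition of the words of $\mathcal C$, with one qudit per server. The product $\psi$ of all sources has $\nu=b\binom nb$ qudits.

The labels of the stabilizer of $\psi$ form a subspace $L=L^\perp\subset\mathbb F_p^{2\nu}$. It consists of one copy of $\mathcal C$ and one copy of the dual code for each source. The vectors $W(w)\psi$, with one $w$ from each coset of $L$, form an orthonormal basis.

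For a $t$-set $T$, let $\pi_T$ be the projection onto the coordinates of the servers in $T$. Both codes are maximum distance separable. Therefore a source with $|e\cap T|=x$ contributes

$$\min\{x,a\}+\min\{x,b-a\}=\min\{2x,b\}$$

to $\dim\pi_T(L)$. It follows that every subspace $L+\ker\pi_T$ has the same codimension

$$c=\binom nb\,\mathbb E\max\{2\xi-b,0\}.$$

Fewer than $p$ proper subspaces cannot cover a vector space over $\mathbb F_p$. We can thus add $c$ vectors to $L$, one at a time, so that each addition lowers all $\binom nt$ codimensions by one. The result is a subspace $G\supset L$ of dimension $\nu+c$ on which every $\pi_T$ is surjective.

Put $\ell=\nu-c$. Let $S$ be a $2\nu\times\ell$ matrix whose columns span a complement of $G$.

**Protocol 1.** The files lie in $\mathbb F_p^\ell$, and $M\in\mathbb F_p^{f\ell}$ is their concatenation. Let $\Pi_k$ be the matrix with $\Pi_kM=M_k$.

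1. **[Preparation]** The servers share $\psi$ and a uniform $\lambda\in G$.
2. **[Query]** The user draws a $2\nu\times f\ell$ matrix $Z$ with independent uniform columns in $G$. Each server receives its own rows of $Q=Z+S\Pi_K$.
3. **[Download]** Each server applies its tensor factor of $W(\lambda+QM)$ and sends all of its qudits.
4. **[Recovery]** The user measures in the basis above and reduces the outcome modulo $G$.

### B. Analysis of Protocol 1

*1) Costs and rate.* Each server sends $\nu/n$ qudits, and the rate is $\ell/\nu=\Gamma_b$. For longer files, the same query is reused with fresh sources and fresh $\lambda$. The upload is then negligible.

*2) Error probability.* The measurement gives $\lambda+ZM+SM_K+L$. Modulo $G$, this is $SM_K$, which determines $M_K$.

*3) Server secrecy.* For fixed $(K,Q,M)$, the vector $\lambda+ZM$ is uniform on $G$. The received state therefore depends only on $M_K$.

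*4) User secrecy.* Since $\pi_T$ is surjective on $G$, the matrix $\pi_TQ$ is uniform for every value of $K$.

Protocol 1 belongs to both subclasses. This proves all lower bounds in Theorems 1 and 2.

## VI. Converse Bounds

Fix $(Q,M,\lambda)$ and a server $s$, and consider only the sources that reach $s$. Let $B$ be the shares of $s$, let $A=A_s$ be its answer, and let $R$ be all other shares of these sources before processing.

For $J\subset[n]\setminus\{s\}$, let $R_J$ be the part of $R$ held by $J$. We write $J^c=[n]\setminus(J\cup\{s\})$ and define

$$\varphi(J)=-H(A|R_J).$$

In the next two lemmas, $J$ is a random $j$-subset of $[n]\setminus\{s\}$, where $n/2\le j\le n-1$.

**Lemma 3.** *Let $k=n-1-j$. For arbitrary sources and channels, $\mathbb E\varphi(J)\le(1-\theta)\log d$ holds with $\theta=\binom ka/\binom{n-1}a$. If $b\le\tau$, it also holds with $\theta=\binom k{b-1}/\binom{\lfloor n/2\rfloor}{b-1}$.*

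**Lemma 4.** *For a $b$-set $e\ni s$, put*

$$\delta_j=\mathbb E\operatorname{sgn}\big(2|J\cap e|-(b-1)\big).$$

*Then $\mathbb E\varphi(J)\le\delta_j\log d$ holds for stabilizer-source protocols, for Clifford protocols, and for all protocols with $b=2$.*

We first derive the converse bounds from these lemmas.

### A. Proof of the upper bounds in Theorems 1 and 2

**Step 1:** We bound the coherent information of the answers for fixed $(Q,M,\lambda)$. For $0\le j\le n-1$, let $c_j$ be the average of $-H(A_s|A_J)$ over all $s$ and all $j$-sets $J\not\ni s$.

The system $A_J$ is obtained from $R_J$ by appending independent systems and applying a channel. Hence $-H(A_s|A_J)\le\varphi(J)$. Also, (1) gives $c_j+c_{n-1-j}\le0$. For a random $t$-set $T$, the chain rule yields

$$-\mathbb E H(A_{[n]\setminus T}|A_T)=\sum_{j=t}^{n-1}c_j\le\sum_{j=n-\tau}^{n-1}c_j\le\kappa\log d, \tag{6}$$

where $\kappa$ is obtained from either lemma as follows.

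Lemma 3 and the identity $\sum_{k<\tau}\binom kr=\binom\tau{r+1}$ give $\kappa=\tau-\Delta_b$.

Lemma 4 gives $\kappa=\sum_{j=n-\tau}^{n-1}\delta_j$. To evaluate this sum, fix a $b$-set $e$. For a random $j$-subset $J$ of $[n]$, put

$$\mu(j)=\frac nb\,\mathbb E\min\{|J\cap e|,\,b-|J\cap e|\}.$$

Add a random new server $s$ to $J$. The minimum changes only if $s\in e$, which has probability $b/n$. In that case it decreases by $\operatorname{sgn}(2|J\cap e|-(b-1))$. Thus $\mu(j)-\mu(j+1)=\delta_j$. Since $\mu(n)=0$ and $\mu(n-t)=\mu(t)$, Lemma 4 gives

$$\kappa=\mu(t)=\frac nb\,\mathbb E\min\{\xi,b-\xi\}.$$

**Step 2:** As in [5], the secrecy conditions imply that $t$ answers say little about the requested file. We use natural logarithms.

The quantity $\chi_T(q_T)=I(M_1;A_T|Q=q)$ depends only on $q_T$ and lies in $[0,\log m]$. Server secrecy gives $\mathbb E[\chi_T(Q_T)|K=2]\le\beta$.

By Pinsker's inequality, the law of $Q_T$ given any value of $K$ is within total variation distance $\sqrt{f\gamma/2}$ of its unconditional law. Therefore

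$$\mathbb E[\chi_T(Q_T)|K=1]\le\beta+\sqrt{2f\gamma}\,\log m. \tag{7}$$

**Step 3:** Fix a query that can occur with $K=1$. Fano's inequality and data processing give

$$\begin{aligned}(1-\alpha)\log m-\log2&\le I(M_1;A_{[n]})\\&=\chi_T+H(A_{[n]\setminus T}|A_T)-H(A_{[n]\setminus T}|A_TM_1)\\&\le\chi_T+(n-t)\log d-H(A_{[n]\setminus T}|A_TM\lambda).\end{aligned}$$

We average over $T$ and the query, and apply (6) and (7):

$$\big(1-\alpha-\sqrt{2f\gamma}\big)\log m-\beta-\log2\le(n-t+\kappa)\log d .$$

The limiting rate is thus at most $(n-t+\kappa)/n$. By (3), the two values of $\kappa$ give $C^*-\Delta_b/n$ and $\Gamma_b$, respectively. ∎

**Remark 2.** Inequality (6) also limits state preparation. Let $t\le n/2$. For a pure state whose $t$-party marginals are all maximally mixed, the left side of (6) is $t\log d$. This side is convex in the state. Hence no such state with $d\ge2$ can be prepared by local operations and shared randomness from sources of fewer than $2t$ parties.

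### B. Proof of Lemma 3

**Step 1:** We first allow $J$ to have any distribution. Number the sources that reach $s$ as $e_1,\dots,e_r$, and choose sets $P_i\subset e_i\setminus\{s\}$. Let $Y_i$ be the shares of source $i$ held by $P_i$. Put $Y=Y_1\cdots Y_r$, and let $Y'$ be the rest of $R$.

We claim that if $\Pr[J\cap P_i=\emptyset]\ge\theta$ for all $i$, then

$$\mathbb E\varphi(J)\le(1-\theta)H(A)-\theta H(A|Y'). \tag{8}$$

The numbers $w_i=I(A;Y_i|Y'Y_{i+1}\cdots Y_r)$ are nonnegative and sum to $I(A;Y|Y')$. Conditioning on further shares of other sources can only increase $w_i$. Indeed, by independence it leaves $H(Y_i|\cdots)$ unchanged, and it cannot increase $H(Y_i|A\cdots)$. The chain rule therefore gives, for every $\Omega\subset[r]$,

$$I(A;Y_\Omega|Y'Y_{[r]\setminus\Omega})\ge\sum_{i\in\Omega}w_i .$$

Take $\Omega=\{i:J\cap P_i=\emptyset\}$. Then $R_J$ is a subsystem of $Y'Y_{[r]\setminus\Omega}$, so

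$$\varphi(J)\le-H(A|Y'Y_{[r]\setminus\Omega})\le-H(A|R)-\sum_{i\in\Omega}w_i .$$

Taking expectations gives $\mathbb E\varphi(J)\le-(1-\theta)H(A|R)-\theta H(A|Y')$, which implies (8).

**Step 2:** Split each $e_i\setminus\{s\}$ into two parts of size at most $a$, and let $P_i$ be the first part. By (1), after exchanging the two parts in all sources if necessary, we have $H(A|Y')\ge0$.

The random $k$-set $J^c$ contains $P_i$ with probability at least $\binom ka/\binom{n-1}a$. Thus (8) proves the first bound.

**Step 3:** For the second bound, we may assume $k\ge b-1$, since otherwise $\theta=0$. Randomly split $[n]\setminus\{s\}$ into sets of sizes $\lfloor n/2\rfloor$ and $\lfloor(n-1)/2\rfloor$. Both sizes are at least $k$. Choose one of the two sets by a fair coin, call it $P$, and let $J^c$ be a random $k$-subset of $P$. Then $J$ is a uniform $j$-set.

Given $P$, we apply (8) with $P_i=e_i\cap P$ and $\theta=\binom k{b-1}/\binom{\lfloor n/2\rfloor}{b-1}$. The two outcomes of the coin exchange $Y$ and $Y'$. By (1), the average of $H(A|Y')$ is nonnegative, which proves the second bound. ∎

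### C. Proof of Lemma 4

For $b=2$, apply (8) with $P_i=e_i\setminus\{s\}$ and $\theta=(n-1-j)/(n-1)$. Then $Y'$ is trivial, and $1-2\theta=\delta_j\ge0$. Hence $\mathbb E\varphi(J)\le\delta_jH(A)\le\delta_j\log d$.

We treat the other two cases in five steps. Logarithms have base $p$, and $\delta=\delta_j$.

**Step 1:** We make two preparations. First, $\delta$ is the total variation distance between the laws of $J\cap e$ and $J^c\cap e$. For a given $x$-subset of $e\setminus\{s\}$, the two probabilities are

$$\binom{n-b}{j-x}\Big/\binom{n-1}{j}\qquad\text{and}\qquad\binom{n-b}{j-(b-1-x)}\Big/\binom{n-1}{j},$$

where binomial coefficients out of range vanish. Since $j\ge(n-1)/2$, symmetry and unimodality of the binomial coefficients show that the first is at least the second when $2x>b-1$. The reverse holds when $2x<b-1$, and they agree when $2x=b-1$. Summing the differences over subsets with $2x>b-1$ gives $\delta$.

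Second, let $V:B\to AE$ be an isometric extension of the channel of $s$. The state of $AER$ is pure, so $-H(A|R_J)=H(A|ER_{J^c})$. Therefore

$$2\varphi(J)=-H(A|R_J)-H(E|R_{J^c})+H(B|R_{J^c}). \tag{9}$$

**Step 2:** We construct two filtrations and show that they split over the sources. The label space of $B$ is $\mathbb V=\mathbb V_1\oplus\dots\oplus\mathbb V_r$, with one summand per source. A subspace is *split* if it has the form $\bigoplus_iX_i$ with $X_i\subset\mathbb V_i$.

Let $g_J$ be the function (5) for the state of $BR_J$. Since the sources are independent,

$$g_J\Big(\bigoplus_iX_i\Big)=\sum_ig_J(X_i), \tag{10}$$

and $g_J(X_i)$ depends on $J$ only through $J\cap e_i$. Define

$$g=\mathbb E\,g_J,\qquad g'=\mathbb E\,g_{J^c},\qquad U(u)=U_g(u),\qquad U'(u)=U_{g'}(u).$$

Write $\mathbb V_{\le i}=\mathbb V_1\oplus\dots\oplus\mathbb V_i$ and $\mathbb V_{<i}=\mathbb V_{\le i-1}$. For any subspace $X$, let $X_i$ be the projection of $X\cap\mathbb V_{\le i}$ to $\mathbb V_i$. The split subspace $\hat X=\bigoplus_iX_i$ has the same dimension as $X$. Supermodularity and (10) give

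$$g(X\cap\mathbb V_{\le i})-g(X\cap\mathbb V_{<i})\le g(\mathbb V_{<i}\oplus X_i)-g(\mathbb V_{<i})=g(X_i).$$

Summing over $i$ yields $g(X)\le g(\hat X)$.

For $X=U(u)$, this shows that $\hat X$ is also a maximizer. Hence $\hat X\subset X$, and equality of dimensions gives $\hat X=X$. Thus $U(u)$ is split, and the same argument applies to $U'(u)$.

**Step 3:** We prove that

$$U(u+\delta)\subset U'(u)\qquad(u\ge0). \tag{11}$$

Put $X=U(u+\delta)$ and $X^0=X\cap U'(u)$. Both are split. For each $i$, the difference $g_J(X_i)-g_J(X_i^0)$ is a function of $J\cap e_i$ with values in $[0,\dim X_i-\dim X_i^0]$. By Step 1, replacing $J$ by $J^c$ changes its expectation by at most $\delta(\dim X_i-\dim X_i^0)$. Using (10) and then the maximality of $X$, we obtain

$$\begin{aligned}g'(X)-g'(X^0)&\ge g(X)-g(X^0)-\delta(\dim X-\dim X^0)\\&\ge u(\dim X-\dim X^0).\end{aligned}$$

Lemma 2(1) now gives (11). Splitting the integral at $u=\delta$, we conclude that every nonnegative increasing function $F$ on subspaces satisfies

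$$\int_0^1F(U(u))\,du\le\delta F(\mathbb V)+\int_0^1F(U'(u))\,du. \tag{12}$$

**Step 4:** Suppose that the protocol is Clifford. Take $V$ to be the Clifford unitary and $E$ the discarded qudits. The Weyl operators of $A$ and $E$ pull back to subspaces $X_A,X_E\subset\mathbb V$ with $X_A\cap X_E=0$ and $\dim X_A=2\log d$.

From (5), we have $g_J(X_A)=\log\dim A-H(A|R_J)$, and similarly for $E$ and $B$. Thus (9) becomes

$$2\,\mathbb E\varphi(J)=g(X_A)+g'(X_E)-g'(\mathbb V).$$

By Lemma 2(2) and (12), the right side is at most

$$\delta\dim X_A+\int_0^1\Big[\dim(X_A\cap U'(u))+\dim(X_E\cap U'(u))-\dim U'(u)\Big]du .$$

The integrand is nonpositive because $X_A\cap X_E=0$. Hence $\mathbb E\varphi(J)\le\delta\log d$.

**Step 5:** Suppose that the sources are stabilizer states and the channel is arbitrary.

We may assume from the outset that $B$ is maximally mixed. Indeed, within each source, a Clifford unitary on the share of $s$ turns the stabilizers supported on that share into unentangled qudits. We absorb these qudits and the inverse unitary into the channel of $s$.

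Let $X_J\subset\mathbb V$ consist of the labels on $B$ of those stabilizers that are supported on $BR_J$. The state $\rho_{BR_J}$ is proportional to the sum of these stabilizers, so it is fixed by $\mathcal T_{X_J}$. Applying $\mathcal T_Y$ retains the subgroup with labels in $X_J\cap Y$. A stabilizer state has entropy equal to its number of qudits minus the logarithm of the order of its group. Therefore

$$g_J(Y)=\dim(X_J\cap Y),\qquad I(B;R_J)=g_J(\mathbb V). \tag{13}$$

Let $\Phi$ be the standard maximally entangled state of $B$ and a copy $\bar B$. Define

$$\sigma_X=V\,(\mathcal T_X\otimes{\rm id})(\Phi)\,V^\dagger,\qquad F_A(X)=I(A;\bar B)_{\sigma_X},\qquad F_E(X)=I(E;\bar B)_{\sigma_X}.$$

On $\Phi$, the channel $\mathcal T_X$ can be moved to $\bar B$ if we label the Weyl operators of $\bar B$ by complex conjugation. Since $\bar B$ is maximally mixed, $F_A$ and $F_E$ have the form (5). They are admissible by Lemma 1.

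The marginal of $\sigma_X$ on $AE$ is the actual state of $AE$, and $I(AE;\bar B)_{\sigma_X}=\dim X$. Hence strong subadditivity gives

$$F_A(X)+F_E(X)=\dim X+I(A;E)-I(A;E|\bar B)_{\sigma_X}\le\dim X+I(A;E). \tag{14}$$

As $B$ is maximally mixed, $\rho_{BR_J}=({\rm id}\otimes\Lambda)(\Phi)$ for some channel $\Lambda:\bar B\to R_J$. By the invariance noted above, this state also equals $(\mathcal T_{X_J}\otimes\Lambda)(\Phi)$. Data processing under $\Lambda$ gives, for every set $J$,

$$I(A;R_J)\le F_A(X_J),\qquad I(E;R_J)\le F_E(X_J). \tag{15}$$

Finally, we rewrite (9) with mutual informations:

$$\begin{aligned}2\,\mathbb E\varphi(J)&=\mathbb E\big[I(A;R_J)+I(E;R_{J^c})-I(B;R_{J^c})\big]-I(A;E)\\&\overset{(a)}\le\int_0^1\big[F_A(U(u))+F_E(U'(u))-\dim U'(u)\big]du-I(A;E)\\&\overset{(b)}\le\delta F_A(\mathbb V)\le2\delta\log d .\end{aligned}$$

Here $(a)$ follows from (13), (15) and parts 2 and 3 of Lemma 2, while $(b)$ follows from (12) and (14). ∎

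## VII. Conclusion

With free shared randomness and arbitrary local operations, sources of $2\min\{t,n-t\}$ parties are necessary and sufficient for the full symmetric $t$-private QPIR capacity. Below this threshold, the capacity is $\Gamma_b$ for stabilizer sources, for Clifford operations, and for arbitrary bipartite sources.

We have not determined whether $C_b=\Gamma_b$ holds without restriction for $3\le b<2\min\{t,n-t\}$. By Theorem 2, a better protocol would need both non-stabilizer sources and non-Clifford operations. It also remains open what the capacity is when the shared randomness, too, is limited to groups of $b$ servers.

## Appendix: Proof of Lemma 2

The function $h=g-u\dim$ is supermodular. Hence the sum of two maximizers is a maximizer, and a largest maximizer $U=U_g(u)$ exists.

**Part 1.** Under the hypothesis,

$$h(Y+U)-h(U)\ge h(Y)-h(Y\cap U)\ge0.$$

Thus $Y+U$ is a maximizer, and $Y\subset U$.

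**Part 2.** Put $v(u)=\max_{Y\subset X}\{g(Y)-u\dim Y\}$, and let $Y_u$ attain the maximum. The function $v$ is continuous and piecewise linear, with $v(0)=g(X)$ and $v(1)=0$. Its derivative is $-\dim Y_u$ except at finitely many points. Hence

$$g(X)=\int_0^1\dim Y_u\,du.$$

Part 1 applies to $Y_u$ and gives $Y_u\subset X\cap U_g(u)$. For $X=\mathbb V$, we may take $Y_u=U_g(u)$.

**Part 3.** By part 1, $U_g(u)$ decreases as $u$ increases. It equals $\mathbb V$ at $u=0$ and equals $0$ for $u>1$. List its values as

$$0=U_0\subsetneq U_1\subsetneq\dots\subsetneq U_l=\mathbb V,$$

and put $u_i=\sup\{u:U_g(u)=U_i\}\in[0,1]$ for $i\ge1$. By continuity, $U_{i-1}$ is a maximizer at $u=u_i$.

In the quotient $U_i/U_{i-1}$, consider the random subspace $X^{(i)}=((X\cap U_i)+U_{i-1})/U_{i-1}$. For $U_{i-1}\subset Y\subset U_i$, we have

$$\mathbb E\dim\big(X^{(i)}\cap(Y/U_{i-1})\big)=g(Y)-g(U_{i-1})\le u_i\dim(Y/U_{i-1}). \tag{16}$$

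The function $F_i(Y/U_{i-1})=F(Y)-F(U_{i-1})$ is admissible on this quotient. Applying part 2 to $F_i$ and then using (16), we obtain

$$\mathbb EF_i(X^{(i)})\le u_i\int_0^1\dim U_{F_i}(u)\,du=u_i\big(F(U_i)-F(U_{i-1})\big).$$

Supermodularity gives $F(X\cap U_i)-F(X\cap U_{i-1})\le F_i(X^{(i)})$. Summing over $i$ yields

$$\mathbb EF(X)\le\sum_{i=1}^lu_i\big(F(U_i)-F(U_{i-1})\big)=\int_0^1F(U_g(u))\,du .\qquad∎$$
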